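# Reparametrised Mean Field Variational Bayes Has Uniformly Bounded Error in Algebraic Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In non-identifiable models, the Kullback–Leibler error of Mean Field Variational Bayes can grow like $\log n$. We study the remedy of shifting and scaling each coordinate by functions of the earlier ones, while leaving the shapes of the factors free. Consider a model of fixed dimension whose log posterior is a subanalytic function of the parameter and finitely many data summaries, plus a linear combination of logarithms of such functions. We prove that the optimal error is bounded by one constant for all sample sizes and all data with a proper posterior. A mixture with a data-independent number of components reaches any prescribed accuracy. Examples include factor analysis, latent class models and polynomial neural networks. The same conclusions hold in expectation for analytic models on a compact box, for independent and identically distributed data under moment and variance conditions. In that setting log-concave factors lose $(m-1)\log\log n+O_p(1)$, where $m$ is the multiplicity of the singularity. The constants are not explicit, and the results concern the variational optimum rather than an algorithm for finding it.

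## 1 Introduction

Bayesian inference requires working with a posterior $\pi$ on $\mathbb R^d$ whose normalising constant is unknown. Variational Bayes replaces $\pi$ by the member of a simpler family that minimises $\mathrm{KL}(\cdot\|\pi)$. We call the minimum the *gap*. It is also the amount by which the best evidence lower bound misses the log evidence. Mean Field Variational Bayes (MFVB) uses the family of product distributions.

Tran, Tseng and Kohn (2023) introduced Particle MFVB (PMFVB), which represents the factors by Langevin particles and so allows them any shape. They apply it to neural networks and close with a proposal for the dependence that a product cannot capture: first shift and scale one block by functions of another, as in Tan (2021), and then run PMFVB. They expect this to weaken the dependence. How much of the gap can it remove?

For a regular model of fixed dimension, the MFVB gap is already bounded in probability (Zhang and Yang, 2023). The question matters most for *singular* models, such as neural networks and models with hidden variables. Their posteriors concentrate near curved sets with crossings and cusps. Under the conditions of Watanabe (2009), the log evidence is

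$$\sum_{i=1}^n\log p_{\theta_0}(X_i)-\lambda\log n+(m-1)\log\log n+O_p(1),\tag{1}$$

where $\lambda$ is the real log canonical threshold and $m$ is its multiplicity. Mean field bounds can have a larger coefficient than $\lambda$ (Nakajima and Watanabe, 2007). The known general remedy passes to the coordinates of a resolution of singularities, and its guarantee still misses the $\log\log n$ term.

**Our contribution.** We show that shifts and scalings suffice, if they are applied one coordinate at a time and optimised together with the factors. The dimension $d$ is fixed throughout.

1. For the *tame* families of Section 2.2, which include the usual algebraic models, the gap is bounded uniformly over all data with a proper posterior. A bounded number of mixture components makes it arbitrarily small (Theorem 1). There is no assumption of identifiability, compactness or correct specification, and no limit $n\to\infty$.
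2. For analytic likelihoods on a compact box, with i.i.d. data satisfying a moment condition and Watanabe's variance condition, the same holds in expectation. The optimal lower bound then has the full expansion (1) (Theorem 2). For arbitrary data with a bounded log-likelihood envelope, the gap is $O(\log\log n)$ (Theorem 3).
3. Two natural simplifications fail (Theorem 4). In the setting of Theorem 2, log-concave factors leave a gap of $(m-1)\log\log n+O_p(1)$. A single affine map of a whole block can leave an unbounded gap for a polynomial potential in three variables.

**Related work.** The closest results are those of Bhattacharya, Pati and Plummer (2020) and Wei and Lau (2023). The former show that MFVB recovers $\lambda$ for a model already in normal crossing form. The latter push a product law through a resolution map, and bound the population version of the gap when $m=1$. Both fix the true distribution. Our results need no resolution map and hold for every $m$, and Theorem 1 is uniform in the data. Nguyen et al. (2026) study what a bounded gap implies for consistency.

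The maps we use are the affine autoregressive layers of Kingma et al. (2016) and Papamakarios, Pavlakou and Murray (2017). Tan's method is developed further by Chen and Tan (2026). Our main tool is the preparation theorem of Parusiński (1994) and Lion and Rolin (1997). The idea of applying it one variable at a time to integrals comes from that literature; see Comte, Lion and Rolin (2000) and Cluckers and Miller (2011). The additional difficulty here is that a posterior contains exponentials and unbounded powers, to which the preparation theorem does not apply.

**Notation.** We write $\theta_{<j}=(\theta_1,\dots,\theta_{j-1})$ and use one symbol for a measure and its density. Lebesgue measure is $\mathrm{vol}$. Constants $C$ may change from line to line and never depend on $n$ or the observed data. The relation $\asymp$ means equality up to such factors.

## 2 Preliminaries

### 2.1 Definable sets and functions

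A set is *globally subanalytic*, or *definable* for short, if it is described by a finite formula built from:

- equalities and inequalities between polynomials and restricted analytic functions;
- Boolean operations and quantifiers over real variables.

A restricted analytic function is the restriction to a compact box of a function analytic near that box. A function is definable if its graph is. Rational functions and roots are definable, and so is the logarithm on a compact subinterval of $(0,\infty)$. The unrestricted logarithm is not.

We use three standard facts. For the first two, see van den Dries and Miller (1996). For the third, see van den Dries and Speissegger (2002).

**(F1) Cell decomposition.** A definable subset of $\mathbb R^k\times\mathbb R$ is a finite disjoint union of definable graphs and definable sets $\{x\in X,\ \alpha(x)<y<\beta(x)\}$, with infinite endpoints allowed. Given definable functions can be required to be $C^1$ in $y$ on the latter sets. In particular, the fibres have a bounded number of components, whose endpoints and lengths are definable in $x$. Definable sets are Borel. Derivatives and finite suprema and infima are definable, and points of nonempty fibres can be chosen definably.

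**(F2) Growth.** A positive definable function on $(1,\infty)$ is asymptotic to $ct^r$ as $t\to\infty$, for some $c>0$ and $r\in\mathbb Q$.

**(F3) Preparation.** Let $F_1,\dots,F_L$ be positive definable functions on $S\subset\mathbb R^k\times\mathbb R$. Apart from finitely many graphs, $S$ has a finite definable partition on each piece of which

$$F_l(x,y)=G_l(x)\,|y-\mu(x)|^{r_l}\,U_l(x,y),\qquad \tfrac12<U_l<2.$$

Here $r_l\in\mathbb Q$, all functions are definable, and the centre $\mu(x)\ne y$ is common to all $l$.

### 2.2 Tame families of posteriors

Let $a\in\mathbb R^p$ collect the sample size, the data summaries and the hyperparameters. A function on a definable set $S\subset\mathbb R^p\times\mathbb R^d$ is *log-definable* if it has the form

$$f(a,\theta)=f_0(a,\theta)+\sum_{k=1}^r c_k(a)\log F_k(a,\theta),\tag{2}$$

where $f_0$, $c_k$ and $F_k>0$ are definable. The coefficients $c_k$ may be unbounded, but they depend on $a$ only. Write $S_a=\{\theta:(a,\theta)\in S\}$.

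A *tame family* consists of the densities

$$\pi_a(\theta)\propto e^{f(a,\theta)}\,1\{\theta\in S_a\},$$

for all $a$ at which the normalising constant is positive and finite. We call the model *algebraic* when $S$, $f_0$, $c_k$ and $F_k$ are semialgebraic.

## 3 Reparametrised Mean Field Variational Bayes

Let $\mu_j$ and $\sigma_j>0$ be Borel functions on $\mathbb R^{j-1}$. Define a bijection $\theta=T(z)$ recursively by

$$\theta_j=\mu_j(\theta_{<j})+\sigma_j(\theta_{<j})\,z_j,\qquad j=1,\dots,d.\tag{3}$$

Let $\mathcal R$ be the set of laws $T_\#q$, where $T$ has this form and $q=q_1\otimes\dots\otimes q_d$ is a product of densities. If $\pi_T(z)=\pi(T(z))\prod_j\sigma_j$ denotes the transformed posterior, then

$$\mathrm{KL}(T_\#q\|\pi)=\mathrm{KL}(q\|\pi_T).$$

For fixed $T$, optimising over $q$ is therefore the free-form MFVB problem that PMFVB addresses. Tan's proposal obtains the location and scale from a quadratic expansion of a conditional log density. We optimise over them as well.

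Define

$$\Delta(\pi)=\inf_{\rho\in\mathcal R}\mathrm{KL}(\rho\|\pi).$$

Let $\Delta_N(\pi)$ be the infimum over mixtures of at most $N$ members of $\mathcal R$. Let $\Delta^{\rm lc}(\pi)$ be the infimum over members whose factors $q_j$ are log-concave. Grouping the $z_j$ into larger blocks enlarges the family, so upper bounds on $\Delta$ hold for every block factorisation of $z$.

## 4 Theoretical analysis

The proofs are in the appendices.

### 4.1 A bound that is uniform in the data

**Theorem 1.** *Let $(\pi_a)$ be a tame family and let $\eta\in(0,1)$. There is an $N$, depending only on the family and $\eta$, with the following property. For every member $\pi_a$ there are $\rho_1,\dots,\rho_N\in\mathcal R$ and probability weights $\omega_k$ such that, as measures,*

$$(1-\eta)\sum_{k=1}^N\omega_k\rho_k\le\pi_a.\tag{4}$$

*Consequently*

$$\sup_a\Delta_N(\pi_a)\le\log\frac1{1-\eta},\qquad \sup_a\Delta(\pi_a)\le\log\frac N{1-\eta}<\infty.$$

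*The components can be chosen as follows.*

- *Each location $\mu_j$ comes from a fixed finite list of definable functions of $(a,\theta_{<j})$.*
- *Each scale is a monomial in the earlier residuals, $\sigma_j=\kappa_j\prod_{i<j}|\theta_i-\mu_i|^{\gamma_{ji}}$.*
- *Each factor is a power law $q_j(z)\propto|z|^{\gamma_j}$ on an interval.*

*The intervals and the real numbers $\kappa_j,\gamma_{ji},\gamma_j$ may depend on $a$.*

Thus a parametric subfamily of $\mathcal R$, of dimension independent of $n$, already achieves a bounded gap. The bound covers data generated close to a singularity, where the remainder in (1) is not uniform.

### 4.2 Analytic likelihoods

A general analytic model has no finite-dimensional sufficient statistic, so Theorem 1 does not apply directly. Let $\Theta$ be a compact box, rescaled to $[0,1]^d$, and let the prior density $\pi_0$ be continuous and positive on $\Theta$. Fix $\theta_0\in\Theta$ and put

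$$\ell(x,\theta)=\log p_{\theta_0}(x)-\log p_\theta(x),\qquad K_n(\theta)=\frac1n\sum_{i=1}^n\ell(X_i,\theta).$$

The posterior is $\pi_n=Z_n^{-1}e^{-nK_n}\pi_0$.

**Assumption 1.**

- **(A1)** There is a complex neighbourhood $\Omega$ of $\Theta$ such that, for every $x$, $\ell(x,\cdot)$ extends holomorphically to $\Omega$, with modulus at most $B(x)<\infty$.
- **(A2)** The $X_i$ are i.i.d. and $\mathbb E B(X)^2<\infty$. The function $K(\theta)=\mathbb E\,\ell(X,\theta)$ is not identically zero, and $\mathbb E\,\ell(X,\theta)^2\le CK(\theta)$ on $\Theta$.

The last inequality is the relatively finite variance condition of Watanabe (2018). It implies $K\ge0$, and it allows $K$ to vanish on a singular set. Since $K$ is analytic, there are $\lambda>0$ and an integer $m\ge1$ such that

$$V(\varepsilon):=\mathrm{vol}\{K\le\varepsilon\}\asymp\varepsilon^\lambda\big(\log(1/\varepsilon)\big)^{m-1}\qquad(\varepsilon\to0).\tag{5}$$

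See Watanabe (2009, Chapters 6 and 7). These are the constants in (1).

**Theorem 2.** *Assume (A1) and (A2).*

*(i) There are non-random $\rho_n\in\mathcal R$ with $\sup_n\mathbb E\,\mathrm{KL}(\rho_n\|\pi_n)<\infty$. In particular $\sup_n\mathbb E\,\Delta(\pi_n)<\infty$, and the optimal evidence lower bound over $\mathcal R$ has the expansion (1).*

*(ii) $\displaystyle\lim_{N\to\infty}\sup_n\mathbb E\,\Delta_N(\pi_n)=0$.*

A slowly growing bound holds with no assumption on how the data arise.

**Theorem 3.** *Assume (A1). For every $n$ and every data set,*

$$\Delta(\pi_n)\le\Delta^{\rm lc}(\pi_n)\le C\log\log\Big(16+\sum_{i=1}^nB(X_i)\Big).$$

### 4.3 Two restrictions that destroy the bound

**Theorem 4.**

*(i) Under (A1) and (A2),*

$$\Delta^{\rm lc}(\pi_n)=(m-1)\log\log n+O_p(1).$$

*The lower bound holds for the larger class of all laws whose conditionals $\theta_j\mid\theta_{<j}$ are log-concave.*

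*(ii) Let $g_x(t)=t^5+t^3+xt^2$, and consider*

$$\pi_n(x,y_1,y_2)\propto\exp\big(-n(y_2-g_x(y_1))^2\big)\quad\text{on }[1,2]\times[0,1]\times\mathbb R.$$

*Take the laws for which $y=\mu(x)+H(x)\tilde y$, where $H(x)$ is an invertible matrix and $\tilde y\in\mathbb R^2$ is independent of $x$. The gap of this family tends to infinity, whereas $\Delta(\pi_n)=0$.*

Part (i) gives a reason to combine reparametrisation with free-form factors. When $m>1$, no choice of locations and scales gives a bounded gap with Gaussian conditionals truncated to $\Theta$.

### 4.4 Posterior consistency

**Corollary 1.** *If $\hat\rho\in\mathcal R$ satisfies $\mathrm{KL}(\hat\rho\|\pi)\le\Delta(\pi)+1$, then for every Borel set $E$ with $0<\pi(E)<1$,*

$$\hat\rho(E)\le\frac{\Delta(\pi)+2}{\log(1/\pi(E))}.$$

*Hence, along any sequence in a tame family, $\pi_n(E_n)\to0$ implies $\hat\rho_n(E_n)\to0$. Under (A1) and (A2), the same implication holds in probability.*

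In these settings every consistency statement and contraction rate of the posterior passes to its approximation, with no further testing or prior mass condition.

## 5 Examples

### 5.1 Two-dimensional targets

Let $\pi_n\propto\exp\{-[n(\theta_1-\theta_2)^2+\theta_1^2+\theta_2^2]/2\}$. The ordinary MFVB gap is $\frac12\log\{(n+1)^2/(2n+1)\}\sim\frac12\log n$. A shift of $\theta_2$ removes it.

Now let $\pi_n\propto\exp(-n\theta_1^2\theta_2^2)$ on $(0,1)^2$, which has $m=2$. The normalising constant is

$$\int_0^1e^{-nt^2}\log(1/t)\,dt\sim\frac{\sqrt\pi\,\log n}{4\sqrt n}.$$

Take $\theta_1=z_1$ with density $2/(z_1\log n)$ on $(n^{-1/2},1)$. Take $\theta_2=z_2/(\sqrt n\,\theta_1)$ with $z_2$ uniform on $(0,1)$. The resulting density equals $2\sqrt n/\log n$ on its support, so its divergence from $\pi_n$ tends to $\frac13+\log(\sqrt\pi/2)\approx0.21$. The first factor spreads its mass over many orders of magnitude, which a log-concave factor cannot do.

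### 5.2 Algebraic models with hidden variables

For categorical data with a fixed number of cells and counts $n_k$, the log-likelihood is $\sum_kn_k\log p_k(\theta)$. This has the form (2) when the $p_k$ are positive rational functions on a semialgebraic parameter set. Examples are latent class models and discrete Bayesian networks with the hidden nodes summed out.

For centred Gaussian data with a rational covariance $\Sigma(\theta)$, the log-likelihood is, up to a constant,

$$-\tfrac n2\log\det\Sigma(\theta)-\tfrac n2\operatorname{tr}\big(\Sigma(\theta)^{-1}\hat\Sigma\big).$$

This also has the form (2), and it covers factor analysis. Gaussian, Student, gamma, inverse gamma and Dirichlet priors preserve the form, with their hyperparameters included in $a$. Theorem 1 applies in all these cases.

## 6 Bayesian neural networks

Tran, Tseng and Kohn consider the regression $y_i\sim N(\phi_w(x_i),\sigma^2)$ for a network $\phi_w$. Their prior is $w_j\mid\tau_j\sim N(0,\tau_j)$, with inverse gamma $\tau_j$ and $p(\sigma^2)\propto1/\sigma^2$. Up to a constant, the log posterior is

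$$-\Big(\frac n2+1\Big)\log\sigma^2-\frac{\sum_i(y_i-\phi_w(x_i))^2}{2\sigma^2}-\sum_j\Big[\Big(\alpha_0+\frac32\Big)\log\tau_j+\frac{\beta_0+w_j^2/2}{\tau_j}\Big].$$

With linear or polynomial activations, the sum of squares is a polynomial in $w$ of bounded degree. Taking its coefficients as data summaries gives a tame family. The gap is then bounded by a constant that depends only on the architecture, whenever the posterior is proper.

With analytic activations such as tanh or softplus, suppose that the inputs are bounded. Integrate out $\tau$ and restrict $(w,\sigma^2)$ to a compact box on which $\sigma^2>0$. Then (A1) holds with $B(x,y)=C(1+y^2)$, so Theorem 3 applies.

If the data are i.i.d. from a member of this model, (A2) holds as well. Indeed, given $x$, both the first and second moments of $\ell$ are comparable to

$$(\phi_w(x)-\phi_{w_0}(x))^2+(\sigma^2-\sigma_0^2)^2.$$

Theorem 2 therefore covers any fixed architecture, however overparametrised.

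## 7 Discussion

In the settings of Theorems 1 and 2, all of the growth of the mean field gap can be removed by conditional shifts and scalings. This supports the proposal of Tran, Tseng and Kohn, with two qualifications: the transformation should act one coordinate at a time, and its locations and scales are optimised.

Three questions remain open.

- The proofs give no useful dependence on $d$. They therefore say nothing about latent states whose number grows with $n$, as in stochastic volatility.
- ReLU networks are not covered uniformly in $n$.
- We do not show that an algorithm finds the optimum. The guarantee of Du et al. (2024) for particle MFVB assumes a strongly log-concave target, and the optimisation over $T$ is an additional problem.

## Appendix A: Decomposition of a tame density

The aim is to cover most of the mass by boundedly many pieces on which the density is nearly log-affine on a convex set, in the coordinates $\log|\theta_j-\mu_j|$.

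A set *carries at most a fraction $\varepsilon$* of an integral if the integral over that set is at most $\varepsilon$ times the whole. This holds trivially when the whole is infinite.

**Lemma 1.** *Let $\psi(x,t)$ be definable, with $t$ ranging over an interval $I_x\subset(0,\infty)$.*

*(i) If $\psi$ is $C^1$ in $t$ and $|t\partial_t\psi|\le R$, then the oscillation of $\psi(x,\cdot)$ is bounded uniformly in $x$.*

*(ii) Suppose each $I_x$ is bounded, and let $\varepsilon,\delta>0$. There are finitely many definable functions $v_i(x)$ such that the set $\{t:\min_i|\psi(x,t)-v_i(x)|>\varepsilon\}$ carries at most a fraction $\delta$ of $\int_{I_x}e^\psi dt$.*

*Proof.* (i) Suppose the oscillation is unbounded. Then

$$b\mapsto\inf\{t'/t:\ t<t',\ |\psi(x,t')-\psi(x,t)|\ge b\text{ for some }x\}$$

is finite, definable and at least $e^{b/R}$. This contradicts (F2).

(ii) Let $M_x(v)$ be the length of $\{t:\psi(x,t)>v\}$, and let

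$$E_x=\{v:M_x(v-1)>2M_x(v)\}.$$

By (F1), $E_x$ has boundedly many components. Their lengths are also bounded uniformly in $x$. Otherwise

$$b\mapsto\inf\{M_x(v-b)/M_x(v):\ [v-b,v+1]\subset E_x\}$$

would be finite, definable and at least $2^{\lfloor b\rfloor}$. The denominator here is positive because $v+1\in E_x$.

Fix an integer $R\ge1$. Suppose that $\psi(x,t)$ is farther than $R+1$ from $E_x$ and lies in $(v-1,v]$, with $v\in\mathbb Z$. Then $v,\dots,v+R\notin E_x$. The integral of $e^\psi$ over this slab is therefore at most

$$e^vM_x(v-1)\le2(2/e)^R\,e^{v+R}M_x(v+R).$$

Since $\sum_{v\in\mathbb Z}e^vM_x(v)\le2\int e^\psi dt$, all such points carry at most a fraction $4(2/e)^R$. Choose $R$ to make this at most $\delta$.

The $(R+1)$-neighbourhood of $E_x$ has an $\varepsilon$-net of bounded size, formed by adding integer multiples of $\varepsilon$ to the left endpoints of the components. Take these points as the $v_i(x)$, and set unused ones to zero. ∎

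The induction on dimension must keep track of the coordinates already integrated out. We record them as a weight. Let $h=(h_1,\dots,h_L)$ be positive definable functions on $S$, and let $A\ge1$. A Borel function $w:S_a\to(0,\infty]$ is *$(A,h)$-tempered* if

$$w(\theta)\le A\exp\Big(A\max_l|\log h_l(a,\theta)-\log h_l(a,\theta')|\Big)w(\theta')\quad\text{for all }\theta,\theta'\in S_a.$$

An empty maximum is zero. Such a weight is finite everywhere or infinite everywhere. In the second case all the claims about mass below are trivial.

Write $x=(a,\theta_{<d})$ and $y=\theta_d$. A *band* is a set

$$\{(x,\mu(x)+st):\ x\in X,\ \alpha(x)<t<\beta(x)\},$$

where $s=\pm1$, $0\le\alpha<\beta\le\infty$, and $X,\mu,\alpha,\beta$ are definable. By splitting $X$, we always arrange that $\alpha$ is everywhere zero or everywhere positive, and that $\beta$ is everywhere finite or everywhere infinite.

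By (F1), cutting a band by definable conditions produces finitely many bands with the same $\mu$ and $s$, together with graphs. Graphs are null in every fibre and are ignored.

**Lemma 2.** *Let $f$ be log-definable on $S$, and let $h$, $A$ and $\varepsilon>0$ be given. There are finitely many disjoint bands in $S$, each with $\beta\ge2\alpha$, on each of which*

$$|f-g(x)-\gamma(a)\log t|\le\varepsilon,\qquad|\log h_l-\log H_l(x)-\gamma_l\log t|\le\varepsilon.\tag{6}$$

*Here $g$ is log-definable, $H_l>0$ is definable, $\gamma$ is definable and bounded on the band, and the $\gamma_l$ are constants. For every $x$ and every $(A,h)$-tempered $w$, the uncovered part of the fibre carries at most a fraction $\varepsilon$ of $\int we^f dy$.*

*Proof.* It suffices to obtain $2\varepsilon$ in place of $\varepsilon$.

*Step 1: preparation.* Apply (F3) jointly to the $F_k$ in (2) and the $h_l$, and work on one of the resulting bands. Cutting according to the values of the factors $U_l$ gives the second bound in (6).

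Put $u=\log t$. The logarithm is definable on $[1/2,2]$, so

$$f=g(x)+\gamma(a)u+f_1(x,t),\qquad \gamma=\sum_kc_kr_k,\qquad f_1=f_0+\sum_kc_k\log U_k,$$

with $g$ log-definable and $f_1$ definable. After cutting, $f_1$ is $C^1$ in $t$. The derivative $\partial_uf=\gamma+t\partial_tf_1$ is then definable.

The mass on a fibre is $\int ke^f du$, where $k=we^u$. By the second bound in (6),

$$k(u)\le A'e^{A'|u-u'|}k(u'),$$

for a constant $A'$ independent of $x$ and $w$. Put $R=A'+1$.

*Step 2: three cases.* Cut into bands on each of which one of the following holds.

(a) $\partial_uf>R$, or symmetrically $\partial_uf<-R$. In the first case,

$$(ke^f)(u)\le A'e^{-(u'-u)}(ke^f)(u')\qquad\text{for }u<u'.$$

If $\beta=\infty$, the fibre has infinite mass and the band may be discarded. Otherwise, translation by $b$ shows that $\{u<\log\beta-b\}$ carries at most a fraction $A'e^{-b}$ of the mass of the band. Choose $b$ with $A'e^{-b}\le\varepsilon$ and discard this part. What remains has bounded length in $u$.

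(b) $|\partial_uf|\le R$ and $|\gamma|>2R$. Then $\partial_u(f_1/\gamma)\in[-3/2,-1/2]$. Lemma 1(i) bounds the oscillation of $f_1/\gamma$, so this band also has bounded length in $u$.

(c) $|\partial_uf|\le R$ and $|\gamma|\le2R$. Then $|\partial_uf_1|\le3R$. Choose a definable point $t_0(x)$ in each fibre. By Lemma 1(i), $f_1(x,t)-f_1(x,t_0(x))$ is bounded. Cut its range into intervals of length $\varepsilon$, and absorb $f_1(x,t_0(x))$ and a constant into $g$. This gives (6).

*Step 3: bands of bounded length.* On the bands left by (a) and (b), the function $\log(t/\beta)$ is bounded and hence definable. Thus

$$f=(g+\gamma\log\beta)+f_2,\qquad f_2=f_1+\gamma\log(t/\beta),$$

with $f_2$ definable. Along a fibre, $w$ varies by at most a constant factor $A''$. Apply Lemma 1(ii) to $f_2$ with $\delta=\varepsilon/A''$. The exceptional set carries at most a fraction $\varepsilon$ of the weighted mass, and we discard it. Cut the rest according to the first $i$ with $|f_2-v_i(x)|\le\varepsilon$. This gives (6), with $g$ replaced by $g+\gamma\log\beta+v_i$ and $\gamma$ replaced by zero.

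*Step 4: thin bands.* All exponents are now bounded. Where $\beta<2\alpha$, cut $(\alpha,\beta)$ into a fixed number of equal parts, so that $\gamma\log t$ and every $\gamma_l\log t$ vary by at most $\varepsilon$ on each part. Replace these terms by their values at the left endpoint and absorb them into $g$ and $H_l$. Finally move the centre $\mu$ to that endpoint. The new band has $\alpha=0$ and zero exponents. ∎

A *logarithmic chart* is an injective map $\theta=\Phi(u)$ defined recursively by

$$\theta_j=\mu_j(\theta_{<j})+s_je^{u_j},\qquad s_j=\pm1,$$

with Borel $\mu_j$. Successive one-dimensional substitutions give $d\theta=e^{\sum_ju_j}du$ on its image. A *cell* is a set $\Phi(P)$ with $P$ nonempty, open and convex. A function is *$\varepsilon$-affine* on the cell if its composition with $\Phi$ is within $\varepsilon$ of an affine function on $P$.

**Proposition 1.** *Let $f$ be log-definable on $S\subset\mathbb R^p\times\mathbb R^d$, and let $h$, $A$ and $\varepsilon>0$ be given. There is an $N$ such that each $S_a$ contains a collection of at most $N$ disjoint cells with these properties.*

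1. *The functions $f$ and $\log h_l$ are $\varepsilon$-affine on each cell.*
2. *For every $(A,h)$-tempered $w$, the uncovered set carries at most a fraction $\varepsilon$ of $\int_{S_a}we^fd\theta$.*
3. *The centres of the charts come from a fixed finite list of definable functions of $(a,\theta_{<j})$.*

*Proof.* We use induction on $d$. The case $d=0$ is trivial, since $\mathbb R^0$ is one point. For $d\ge1$ it suffices to obtain $3\varepsilon$ in place of $\varepsilon$.

Apply Lemma 2, which loses at most a fraction $\varepsilon$, and consider one band. Let $H$ list the functions $H_l$, together with $\alpha$ if it is positive and $\beta$ if it is finite. Fix $a$ and a tempered weight $w$, and let $x,x'$ range over the base points with this $a$. Put

$$I(x)=(\log\alpha(x),\log\beta(x)),\qquad k(x,u)=w\,e^{f-g+u},\qquad W(x)=\int_{I(x)}k(x,u)\,du.$$

The mass of the band is $\int We^g\,d\theta_{<d}$, and each $I(x)$ has length at least $\log2$.

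We first show that $W$ is tempered. Let $D=\|\log H(x)-\log H(x')\|_\infty$. By (6) and the boundedness of $\gamma$,

$$k(x,u)\le Ce^{C(D+|u-u'|)}k(x',u'),\tag{7}$$

with $C$ independent of $a$ and $w$. Map $I(x)$ onto $I(x')$ by the increasing affine bijection, using a translation for half-lines and the identity for the whole line. This moves points by at most $D$. The reciprocal of its slope is at most $1+2D/\log2\le e^{3D}$. Hence

$$W(x)\le Ce^{(2C+3)D}W(x').$$

So $W$ is $(2C+3,H)$-tempered.

Next, take $x'=x$ in (7). The function $k(x,\cdot)$ varies by a bounded factor on the interval of length $\log2$ next to any finite endpoint. There is therefore a $\delta\in(0,\varepsilon]$, independent of $a$, $x$ and $w$, such that the points within $2\delta$ of the finite endpoints carry at most a fraction $\varepsilon$ of $W(x)$.

Apply the induction hypothesis on the base to $g$ and $H$, with constant $2C+3$ and tolerance $\delta$. On each base cell $\Phi'(P')$, the finite endpoints $\log\alpha$ and $\log\beta$ are within $\delta$ of affine functions $b_-$ and $b_+$. Set

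$$P=\{(u',u):\ u'\in P',\ b_-(u')+\delta<u<b_+(u')-\delta\},$$

omitting the constraint at an infinite endpoint. This set is open and convex; drop it if it is empty. Extend $\Phi'$ using the sign and centre of the band, with the centre set to zero off the base.

The new cells are disjoint and lie in the band. By (6), $f$ and $\log h_l$ are $(\varepsilon+\delta)$-affine on them. Here we use that $\gamma$ depends on $a$ only. They miss at most a fraction $\delta$ of the band's mass through the base, and at most a fraction $\varepsilon$ near the endpoints. Summing over the finitely many bands completes the induction. ∎

**Lemma 3.** *Let $\nu$ be a probability measure with density proportional to $e^{b\cdot u}$ on an open convex set $P\subset\mathbb R^d$. Let $\bar u$ be its mean and $LL^\top$ the Cholesky factorisation of its covariance. For $\varepsilon\in(0,1)$, there are at most $N(d,\varepsilon)$ disjoint axis-parallel cubes $Q$ such that the sets $\bar u+LQ$ lie in $P$ and have total mass at least $1-\varepsilon$.*

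*Proof.* By an affine substitution, assume $\bar u=0$ and $L=I$. Every one-dimensional marginal is log-concave with mean zero and variance one. It therefore has density at most $1$, and mass at least $1/e$ on each side of zero (Lovász and Vempala, 2007, Lemmas 5.4 and 5.5). So the support function of $P$ is at least $1/e$ in every unit direction, and $P$ contains the open ball of radius $1/e$ about zero.

Put $\delta=\varepsilon/(2d)$. By convexity, every point at distance less than $\delta/e$ from $(1-\delta)P$ lies in $P$. Jensen's inequality gives

$$\nu((1-\delta)P)=(1-\delta)^d\,\mathbb E_\nu e^{-\delta b\cdot u}\ge1-\varepsilon/2.$$

Also $\nu(|u|^2>2d/\varepsilon)\le\varepsilon/2$. In a fixed grid of cubes of diameter $\delta/3$, take those that meet $(1-\delta)P\cap\{|u|^2\le2d/\varepsilon\}$. ∎

## Appendix B: Technical proofs

**Proof of Theorem 1.** Apply Proposition 1 with no functions $h_l$ and with $w=1$. On a cell $\Phi(P)$, the density of $\pi_a$ in the coordinates $u$ is proportional to $\exp(f\circ\Phi+\sum_ju_j)$. This is within a factor $e^{\pm\varepsilon}$ of a log-affine function, which must be integrable on $P$. Let $\nu$ be its normalisation. Then

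$$\pi_a|_{\Phi(P)}\ge e^{-2\varepsilon}\,\pi_a(\Phi(P))\,\Phi_\#\nu.$$

Apply Lemma 3 to $\nu$, and write $u=\bar u+Lv$. Conditionally on $v\in Q$, the coordinates $v_j$ are independent and have log-affine densities on intervals. Since $L$ is lower triangular, (3) holds with

$$\sigma_j=\exp\Big(\bar u_j+\sum_{i<j}L_{ji}v_i\Big),\qquad z_j=s_je^{L_{jj}v_j}.$$

The $z_j$ are independent power laws. The vector $v_{<j}$ is an affine function of $(\log|\theta_i-\mu_i|)_{i<j}$, so $\sigma_j$ is a monomial in the earlier residuals. Set $\sigma_j=1$ where one of these residuals vanishes. Each conditioned law thus maps to a member of $\mathcal R$ of the stated form.

Summing over cells and cubes, $\pi_a$ dominates a positive combination of boundedly many such laws, of total mass at least $e^{-2\varepsilon}(1-\varepsilon)^2$. For small $\varepsilon$ this gives (4), and hence the bound on $\Delta_N$. The component of largest weight satisfies

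$$\rho_k\le\frac N{1-\eta}\,\pi_a,\tag{8}$$

which gives the bound on $\Delta$. ∎

The next lemma is a version of Watanabe's standard form of the likelihood ratio. We give a direct proof.

**Lemma 4.** *Assume (A1) and (A2), and put $G_n=\sqrt n(K-K_n)$. There is an analytic map $c:\Theta\to\mathbb R^r$ with $|c|^2\le CK$, and there are random variables $\xi_n\ge0$ with $(\xi_n^2)$ uniformly integrable, such that almost surely, for all $\theta,\theta'\in\Theta$,*

$$|G_n(\theta)|\le\xi_n|c(\theta)|,\qquad|G_n(\theta)-G_n(\theta')|\le\xi_n\big(|c(\theta)-c(\theta')|+|c(\theta)||\theta-\theta'|\big).$$

*Proof.* Take $\Omega$ bounded, and let $\mathcal H$ be the Hilbert space of square-integrable holomorphic functions on $\Omega$. Its norm controls suprema on compact subsets. The $G_n$ are normalised sums of centred i.i.d. square-integrable elements of $\mathcal H$. They converge in law to a Gaussian element with the same second moment, so $\|G_n\|_{\mathcal H}^2$ is uniformly integrable.

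Let $(\psi_k)$ be a real orthonormal basis of the separable subspace of $L^2$ spanned by the real and imaginary parts of $\ell(\cdot,\theta)$, $\theta\in\Omega$. Put $c_k(\theta)=\mathbb E[\psi_k(X)\ell(X,\theta)]$. On $\Theta$ we have $\sum_kc_k^2=\mathbb E\ell^2\le CK$.

The series $\sum_k\psi_k(X)c_k$ converges to $\ell(X,\cdot)$ in mean square in $\mathcal H$. Hence $\ell(X,\cdot)$, its mean $K$, and $G_n$ lie almost surely in the closed span of the $c_k$.

Fix $\theta^*\in\Theta$. We use three classical facts about the ideal generated by the germs of the $c_k$ at $\theta^*$ (Gunning and Rossi, 1965, Chapter II).

- It is generated by finitely many of them, say $c_1,\dots,c_r$.
- It is closed under uniform convergence on a fixed neighbourhood of $\theta^*$.
- If $G$ is bounded and holomorphic on a fixed neighbourhood and its germ lies in the ideal, then $G=\sum_{k\le r}b_kc_k$ on a smaller fixed neighbourhood, with $b_k$ holomorphic and $|b_k|\le C\sup|G|$.

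Apply these to $G_n$. By Cauchy's estimate, the $b_k$ are bounded and Lipschitz near $\theta^*$, with constant $C\|G_n\|_{\mathcal H}$. This gives both inequalities locally.

Cover $\Theta$ by finitely many such neighbourhoods and take the largest $r$. If $\theta$ and $\theta'$ share no neighbourhood, then $|\theta-\theta'|$ is bounded below, and the second inequality follows from the first. Take $\xi_n=C\|G_n\|_{\mathcal H}$. ∎

**Proof of Theorem 2.** Since $nK_n=nK-\sqrt nG_n$, Lemma 4 gives

$$\tfrac12nK-C\xi_n^2\le nK_n\le\tfrac32nK+C\xi_n^2.\tag{9}$$

By (5), $V(s/n)\le Cs^\lambda V(1/n)$ for all $s,n\ge1$. Summing over the shells $s-1\le nK<s$ gives

$$\int_{\{nK\ge R\}}e^{-nK/2}d\theta\le Ce^{-R/4}V(1/n),\qquad R\ge0.\tag{10}$$

Use (10) with $R=0$ to bound $Z_n$ above, and integrate over $\{nK\le1\}$ to bound it below. This yields

$$|\log Z_n-\log V(1/n)|\le C(1+\xi_n^2).\tag{11}$$

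(i) The uniform laws on $\{nK\le1\}$ form a tame family indexed by real $n\ge1$. By (8), there is a non-random $\rho_n\in\mathcal R$ carried by this set, with density at most $C/V(1/n)$. By (9) and (11),

$$\log(\rho_n/\pi_n)\le C(1+\xi_n^2)\qquad\rho_n\text{-almost everywhere}.$$

Taking expectations proves the bound. The optimal evidence lower bound equals $\sum_i\log p_{\theta_0}(X_i)+\log Z_n-\Delta(\pi_n)$, so (5) and (11) give (1).

(ii) Fix $\eta\in(0,1)$. By uniform integrability and the bound just proved, there is an $M$ with

$$\sup_n\mathbb E\big[\Delta(\pi_n)1\{\xi_n>M\}\big]\le\eta.$$

Work on the event $\xi_n\le M$. By (9)–(11), there is an $R$ independent of $n$ with $\pi_n(nK>R)\le\eta$.

On $\{nK\le R\}$, the vector $(\theta,\sqrt n\,c(\theta),nK(\theta))$ lies in a bounded set independent of $n$. Partition $\{nK\le R\}$ according to the cube of a fixed grid that contains this vector. The number of pieces is bounded. If the grid is fine enough, Lemma 4 and the continuity of $\log\pi_0$ show that $\log\pi_n$ oscillates by at most $\eta$ on each piece.

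The uniform laws on the pieces of positive volume form a tame family, indexed by $n$ and the cube. Apply Theorem 1 to each of them. Then $\pi_n$ dominates $e^{-\eta}(1-\eta)^2$ times a mixture of at most $N$ members of $\mathcal R$, with $N$ independent of $n$. Since $\Delta_N\le\Delta$ on the complementary event,

$$\sup_n\mathbb E\,\Delta_N(\pi_n)\le2\eta-2\log(1-\eta).$$

As $\Delta_N$ is non-increasing in $N$ and $\eta$ is arbitrary, the claim follows. ∎

For Theorems 3 and 4(i), let $W_d:\Theta\to[0,1]$ be definable, and set recursively

$$W_{j-1}(\theta_{<j})=\sup_I\ |I|\inf_{y\in I}W_j(\theta_{<j},y).$$

The supremum is over nonempty open intervals $I\subset[0,1]$. These functions are definable. Let $J\ge1$ bound the number of components of $\{y:W_j(\theta_{<j},y)>s\}$, over all $j$, $\theta_{<j}$ and $s>0$. Then

$$\mathrm{vol}\{y:W_j>s\}\le JW_{j-1}/s.\tag{12}$$

**Lemma 5.**

*(a) For $0<\delta\le1/e$, we have $W_0\le\int W_d\le(J\log(1/\delta))^d(W_0+d\delta)$.*

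*(b) If $W_0>0$, some $\rho\in\mathcal R$ with uniform factors satisfies $\rho\le2^dW_d/W_0$.*

*(c) If $\inf W_d>0$, every density $\rho$ on $\Theta$ with log-concave conditionals satisfies*

$$\mathbb E_\rho\log(W_d/\rho)\le\log W_0+d(\log J+2).$$

*Proof.* (a) The definition gives $W_{j-1}\le\int W_j\,dy$. Integrating (12) over $s\in(\delta,1)$ gives $\int W_j\,dy\le\delta+J\log(1/\delta)W_{j-1}$. Iterate both inequalities.

(b) Choose definably an interval $I(\theta_{<j})$ with $|I|\inf_IW_j\ge W_{j-1}/2$, and draw $\theta_j$ uniformly from it. The conditional density is at most $2W_j/W_{j-1}$. The product of these bounds telescopes.

(c) Let $p$ be the conditional density of $\theta_j$. By (12), the probability under $p$ that $W_j>s$ is at most $\|p\|_\infty JW_{j-1}/s$. Therefore

$$\mathbb E_p\log W_j\le\log(\|p\|_\infty JW_{j-1})+1.$$

A log-concave density on the line satisfies $-\mathbb E_p\log p\le1-\log\|p\|_\infty$ (Bobkov and Madiman, 2011). Add the two bounds, take expectations and sum over $j$. ∎

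**Proof of Theorem 3.** Put $\Lambda=16+\sum_iB(X_i)$. The function $-nK_n$ is holomorphic and bounded by $\Lambda$ on $\Omega$. Its Chebyshev coefficients on $\Theta$ are thus bounded by $C\Lambda$ times a geometrically decaying factor. Truncating the series gives a real polynomial $Q$ of degree $D\le C\log\Lambda$ with $|Q+nK_n|\le1$ on $\Theta$.

Let $Q^*=\max_\Theta Q$ and $Z=\int_\Theta e^Q$. By Cauchy's estimate, $nK_n$ is $C\Lambda$-Lipschitz, so $Z\ge e^{Q^*}\Lambda^{-C}$. At least half of $Z$ therefore comes from the top $C\log\Lambda$ slabs $\{v<Q\le v+1\}$. For one of these levels $v\le Q^*$, the set $E=\{Q>v\}$ satisfies

$$e^v\,\mathrm{vol}(E)\ge\frac Z{C\log\Lambda},\qquad\mathrm{vol}(E)\ge\Lambda^{-C}.$$

Take $W_d=1_E$. For $s>0$, the condition $W_{j-1}>s$ says that there are an interval $I$ and an $s'>0$ with $|I|s'>s$ and $W_j>s'$ on $I$. By recursion, it is a first-order formula whose shape depends only on $d$, in polynomials of degree at most $\max(D,2)$.

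For formulas of fixed shape, quantifier elimination produces polynomials whose number and degrees are polynomial in $D$ (Basu, Pollack and Roy, 2006, Chapter 14). Hence $J\le(\log\Lambda)^C$.

Apply Lemma 5(a) with $\delta=\Lambda^{-C'}$ and $C'$ large. It gives $W_0\ge\mathrm{vol}(E)(\log\Lambda)^{-C}$. On $E$ we have $\pi_n\ge e^v/(CZ)$. The law from Lemma 5(b) thus satisfies $\rho\le(\log\Lambda)^C\pi_n$, and taking logarithms proves the theorem. ∎

**Proof of Corollary 1.** Applying the data-processing inequality to $1_E$ gives, for any laws $\rho$ and $\pi$,

$$\rho(E)\log\frac1{\pi(E)}\le\mathrm{KL}(\rho\|\pi)+\log2.\tag{13}$$

Combine this with Theorem 1 or Theorem 2(i). ∎

**Proof of Theorem 4.** (i) Consider the two choices $W_d=1\{nK\le1\}$ and $W_d=(1+nK)^{-k}$, where $k>\lambda$ is an integer. Both are definable jointly in $(n,\theta)$. Hence $J$ can be chosen independently of $n$, and $W_0$ is a definable function of $n$.

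For both choices, (5) gives $\int W_d\asymp n^{-\lambda}(\log n)^{m-1}$. Lemma 5(a) with $\delta=n^{-2\lambda}$ shows that $n^\lambda W_0$ lies between two powers of $\log n$ for large $n$. By (F2), this forces

$$W_0\asymp n^{-\lambda}.$$

For the first choice, Lemma 5(b) and (9) give

$$\Delta^{\rm lc}(\pi_n)\le\lambda\log n+\log Z_n+C(1+\xi_n^2).$$

For the second choice, (9) gives $\pi_n\le Ce^{C\xi_n^2}W_d/Z_n$. By Lemma 5(c), every $\rho$ on $\Theta$ with log-concave conditionals satisfies

$$\mathrm{KL}(\rho\|\pi_n)\ge\lambda\log n+\log Z_n-C(1+\xi_n^2).$$

Laws not carried by $\Theta$ have infinite divergence. Equations (5) and (11) finish the proof.

(ii) Under $\pi_n$, the variables $x$, $y_1$ and $y_2-g_x(y_1)$ are independent. So $\Delta(\pi_n)=0$.

Suppose that, along a subsequence, laws of the two-block form have divergence at most $C$. By the chain rule, the set of $x$ whose conditional divergence is at most $2C$ has variational probability at least $1/2$. The $x$-marginal of $\pi_n$ is uniform, so (13) bounds the length of this set from below.

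Choose $x_n$ and $x_n'$ in this set, at a distance bounded away from zero. Let $\nu_n$ and $\nu_n'$ be the variational conditional laws of $y$ at these points. Then $\nu_n'=(A_n)_\#\nu_n$ for an affine map $A_n$.

Pass to a subsequence with $x_n\to x$ and $x_n'\to x'\ne x$. The law $\pi_n(\cdot\mid x_n)$ converges weakly to the law $\pi^x$ of $(t,g_x(t))$, with $t$ uniform on $[0,1]$. By (13), the sequences $\nu_n$ and $\nu_n'$ are tight. By lower semicontinuity of KL, they have subsequential limits $\nu\ll\pi^x$ and $\nu'\ll\pi^{x'}$. Neither limit is carried by a line.

The coefficients of $A_n$ are bounded. Otherwise a limit of $A_n/\|A_n\|$ would be a nonzero affine map that vanishes $\nu$-almost everywhere. Passing to a further subsequence, $\nu'=A_\#\nu$ for an affine map $A=(A_1,A_2)$. Thus

$$g_{x'}\big(A_1(t,g_x(t))\big)=A_2(t,g_x(t))$$

for infinitely many $t$, and hence for all $t$.

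The polynomial $A_1(t,g_x(t))$ is not constant, because $\nu'$ is not carried by a line. The right side has degree at most five, so $A_1(t,g_x(t))=\alpha t+\beta$ with $\alpha\ne0$. The identity becomes

$$g_{x'}(\alpha t+\beta)=c\,g_x(t)+\text{an affine function of }t.$$

The coefficients of $t^5$, $t^4$ and $t^3$ give $c=\alpha^5$, $\beta=0$ and $\alpha^2=1$. The coefficient of $t^2$ then gives $x'=\pm x$. This is impossible for distinct $x,x'\in[1,2]$. ∎

## References

Basu, S., Pollack, R. and Roy, M.-F. (2006). *Algorithms in Real Algebraic Geometry*, 2nd edition. Springer.

Bhattacharya, A., Pati, D. and Plummer, S. (2020). Evidence bounds in singular models: probabilistic and variational perspectives. arXiv:2008.04537.

Bobkov, S. and Madiman, M. (2011). The entropy per coordinate of a random vector is highly constrained under convexity conditions. *IEEE Transactions on Information Theory*, 57.

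Chen, A. and Tan, L. S. L. (2026). Generalized reparametrized variational Bayes with skew-symmetric normalization. arXiv:2607.16698.

Cluckers, R. and Miller, D. J. (2011). Stability under integration of sums of products of real globally subanalytic functions and their logarithms. *Duke Mathematical Journal*, 156.

Comte, G., Lion, J.-M. and Rolin, J.-P. (2000). Nature log-analytique du volume des sous-analytiques. *Illinois Journal of Mathematics*, 44.

van den Dries, L. and Miller, C. (1996). Geometric categories and o-minimal structures. *Duke Mathematical Journal*, 84.

van den Dries, L. and Speissegger, P. (2002). O-minimal preparation theorems. In *Model Theory and Applications*, Quaderni di Matematica 11.

Du, Q., Wang, K., Zhang, E. and Zhong, C. (2024). A particle algorithm for mean-field variational inference. arXiv:2412.20385.

Gunning, R. C. and Rossi, H. (1965). *Analytic Functions of Several Complex Variables*. Prentice-Hall.

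Kingma, D. P., Salimans, T., Jozefowicz, R., Chen, X., Sutskever, I. and Welling, M. (2016). Improved variational inference with inverse autoregressive flow. *Advances in Neural Information Processing Systems*, 29.

Lion, J.-M. and Rolin, J.-P. (1997). Théorème de préparation pour les fonctions logarithmico-exponentielles. *Annales de l'Institut Fourier*, 47.

Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 30.

Nakajima, S. and Watanabe, S. (2007). Variational Bayes solution of linear neural networks and its generalization performance. *Neural Computation*, 19.

Nguyen, H. D., Westerhout, J., Guilmeau, T. and Arbel, J. (2026). Consistency of variational approximations under bounded Kullback–Leibler divergence. arXiv:2606.13230.

Papamakarios, G., Pavlakou, T. and Murray, I. (2017). Masked autoregressive flow for density estimation. *Advances in Neural Information Processing Systems*, 30.

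Parusiński, A. (1994). Lipschitz stratification of subanalytic sets. *Annales scientifiques de l'École Normale Supérieure*, 27.

Tan, L. S. L. (2021). Use of model reparametrization to improve variational Bayes. *Journal of the Royal Statistical Society, Series B*, 83.

Tran, M.-N., Tseng, P. and Kohn, R. (2023). Particle mean field variational Bayes. arXiv:2303.13930.

Watanabe, S. (2009). *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press.

Watanabe, S. (2018). *Mathematical Theory of Bayesian Statistics*. CRC Press.

Wei, S. and Lau, E. (2023). Variational Bayesian neural networks via resolution of singularities. arXiv:2302.06035.

Zhang, Y. and Yang, Y. (2023). Bayesian model selection via mean-field variational approximation. arXiv:2312.10607.
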